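# Consistency of Gradient-based Active Learning with Estimated Hyperparameters: a Critical Dimension and a Parity Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction criteria for derivative-based global sensitivity measures (DGSM) are either local, when they look at the gradient at the candidate point, or global, when they look at its mean square over the inputs. We ask whether this distinction decides convergence when the Gaussian process (GP) is refitted at every iteration. We consider a Matérn kernel of smoothness $\nu>1$ in dimension $d$, with a maximum likelihood output scale and length-scales that vary freely in a compact set. The global criterion of Lambert, Helbert and Lauvernet is shown to converge at a polynomial rate in every dimension. The local criteria do so when $d<2\nu-2$. For the local criterion built on partial derivatives the classification is complete: it is inconsistent if and only if $d\ge 2\nu-2$ and $\nu+d/2$ is an integer. With the Matérn 5/2 kernel, it therefore fails exactly in the odd dimensions $d\ge3$. For the local criterion built on the full gradient and the same kernel, we prove a logarithmic barrier in odd dimensions $d\ge5$.

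## 1 Introduction

When a simulator is expensive, its sensitivity indices are usually computed on a GP metamodel. This is convenient for DGSM [15], which are mean squares of partial derivatives and can be read off the gradient of the posterior mean [4]. Their accuracy then depends on the design, and several acquisition functions have been proposed to enrich it. Belakaria et al. [2] score a candidate by the variance that its evaluation removes from each squared partial derivative at that point. Lambert, Helbert and Lauvernet [11] call this criterion `PartialRedVar` and introduce two others. `GradVarRed` uses the squared norm of the gradient at the candidate, and `GlobalGradVarRed` sums this squared norm over a sample of the input distribution. Their experiments favor the global criterion. Neither paper contains a convergence result.

Most of the theory of variance reduction assumes a fixed prior. This is the case for the consistency of stepwise uncertainty reduction [1], and for the recent optimal rates of sequential Bayesian quadrature [9], whose target is linear. However, the loops in [2, 11] refit the GP after each evaluation, and for a smooth function the maximum likelihood output variance decays like $1/n$ [3, 10]. In optimization this is harmful. Extending an example of Locatelli [12], Bull [3] showed that expected improvement can then fail, in any dimension and for any finite smoothness, on functions with flat regions. It is thus natural to ask which gradient-based criteria survive refitting, and whether being global makes a difference.

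We show that it does. The global criterion always converges. For the local criteria we borrow the idea of a flat region from [3], but the outcome depends on the dimension in two ways. First, the dimension must be large enough for the regions where the function varies to absorb the whole budget. Second, the inverse of the covariance operator matters. When it is nonlocal, the posterior mean cannot be flat in an unexplored region, and `PartialRedVar` is eventually drawn there. When it is a differential operator, this protection disappears.

Sections 2 and 3 fix the setting and give closed forms for the criteria. The results are stated in Section 4 and specialized to the Matérn 5/2 kernel in Section 5. Their proofs are in the appendices.

## 2 Background on Gaussian process regression

The input space $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior. Evaluations of $f:\mathcal X\to\mathbb R$ are exact, and the prior mean is zero. The letters $c,C$ denote positive constants that do not depend on the iteration.

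### 2.1 Matérn kernels

Let $\nu>1$ and $s=\nu+d/2$. The length-scales $\theta$ belong to a compact box $\Theta\subset(0,\infty)^d$, which we may take with nonempty interior. The Matérn correlation $k_\theta$ has Fourier transform
$$\widehat k_\theta(\xi)=c_{\nu,d}\,\theta^{(1)}\cdots\theta^{(d)}\Big(2\nu+\sum_j(\theta^{(j)}\xi_j)^2\Big)^{-s}.$$
Let $L_\theta$ be the Fourier multiplier $1/\widehat k_\theta$, so that $L_\theta k_\theta=\delta$. It is a differential operator exactly when $s\in\mathbb N$.

The reproducing kernel Hilbert space of $k_\theta$ is $H=H^s(\mathbb R^d)$, with $\langle u,v\rangle_\theta=\int (L_\theta u)v$. These norms are equivalent to the usual norm $\|\cdot\|$ of $H$, uniformly on $\Theta$. We write $f\in H$ when $f$ has an extension in $H$.

Put $\beta=\frac12\min(1,\nu-1)$. Then $H$ embeds in $C^{1,\beta}(\mathbb R^d)$, and
$$\|\nabla u\|_{L^\infty(\mathcal X)}\le C\|u\|_{L^\infty(\mathcal X)}^{\beta/(1+\beta)}\qquad\text{if }\|u\|\le1.\tag{1}$$
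Indeed, Taylor's formula gives $|\nabla u(x)\cdot(y-x)|\le2\|u\|_{L^\infty(\mathcal X)}/\delta+C\delta^\beta$ for $x,y\in\mathcal X$ and $0<\delta\le1$, and $\mathcal X-\mathcal X$ contains a ball around the origin.

### 2.2 Conditioning and estimation of the output scale

At step $n$, the design is $X_n=\{x_1,\dots,x_n\}$, the observations are $\mathbf y_n$, and the length-scales are $\theta_n\in\Theta$. Let $\mathbf K_n$ be the correlation matrix and $\mu_n$ the posterior mean. The maximum likelihood output variance is
$$\widehat\sigma_n^2=\frac1n\,\mathbf y_n^\top\mathbf K_n^{-1}\mathbf y_n=\frac1n\|\mu_n\|_{\theta_n}^2 .$$
The posterior covariance is $\widehat\sigma_n^2k_n$, where $k_n$ is the reproducing kernel of
$$H_n=\{u\in H: u=0\text{ on }X_n\}$$
for $\langle\cdot,\cdot\rangle_{\theta_n}$. The mean $\mu_n$ is orthogonal to $H_n$ for this inner product. We set
$$P_n(x)=k_n(x,x)^{1/2},\qquad N_{n,x}=\frac{k_n(\cdot,x)}{P_n(x)}\quad(x\notin X_n),\qquad h_n=\max_{x\in\mathcal X}\operatorname{dist}(x,X_n).$$
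The function $N_{n,x}$ is a unit vector of $H_n$, and $\nabla N_{n,x}(x)=\nabla P_n(x)$. On $\mathcal X$,
$$c\operatorname{dist}(x,X_n)^\nu\le P_n(x)\le C\operatorname{dist}(x,X_n).\tag{2}$$
The upper bound follows from $H\subset C^1$. The lower bound holds because a bump of height one and radius $r$ has norm at most $Cr^{-\nu}$.

Two consequences will be used repeatedly. If $x\in\mathcal X$ is at distance $r>0$ from $X_n$, the mean value theorem gives
$$|\nabla P_n|\ge cr^{\nu-1}\ \text{ somewhere between $x$ and its nearest design point.}\tag{3}$$
Moreover, (1) and (2) give, for $f\in H$,
$$\sup_{\mathcal X\setminus X_n}|\nabla P_n|\le Ch_n^{\beta/(1+\beta)},\qquad\|\mu_n-f\|_{C^1(\mathcal X)}\le C\|f\|\,h_n^{\beta/(1+\beta)}.\tag{4}$$

## 3 Derivative-based active learning

### 3.1 Sensitivity measures and acquisition functions

Let $\pi$ be a probability measure on $\mathcal X$. The DGSM and the bilinear form associated with their sum are
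$$D_j(f)=\int(\partial_jf)^2\,d\pi,\qquad Q(u,v)=\int\nabla u\cdot\nabla v\,d\pi .$$
Let $\eta$ be the posterior GP. For a functional $Y$ of $\eta$, the expected variance reduction at $x$ is $\Delta_x(Y)=\operatorname{Var}Y-\mathbb E[\operatorname{Var}(Y\mid\eta(x))]$. The three acquisition functions are:

- `GlobalGradVarRed`: $\alpha_n(x)=\Delta_x\big(Q(\eta,\eta)\big)$;
- `GradVarRed`: $\alpha_n(x)=\Delta_x\big(|\nabla\eta(x)|^2\big)$;
- `PartialRedVar`: $\alpha_n(x)=\sum_j\Delta_x\big(\partial_j\eta(x)^2\big)$.

The last two are called *local*. In [11], $\pi$ is the empirical measure of a sample of the inputs, and the expectation is estimated with fantasies. Here $\pi$ is any fixed measure and the expectation is exact.

### 3.2 Active learning loop

Fix a tolerance $\gamma\in(0,1]$. A *run* starts from $n_0$ distinct points at which $f$ is not identically zero. At each step $n\ge n_0$ it takes any $\theta_n\in\Theta$, computes $\widehat\sigma_n^2$, and selects $x_{n+1}\in\mathcal X\setminus X_n$ with
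$$\alpha_n(x_{n+1})\ge\gamma\sup_{\mathcal X\setminus X_n}\alpha_n .$$
This covers fixed length-scales as well as their maximum likelihood estimation on $\Theta$. The tolerance is useful because the supremum need not be attained. A run is *dense* if $h_n\to0$.

### 3.3 Closed forms

The following computation is of the same kind as the one made in [17] for active subspaces. Put $\bar\mu_n=\mu_n/\|\mu_n\|_{\theta_n}$.

**Proposition 3.1.** *Each criterion can be written as*
$$\alpha_n(x)=n\widehat\sigma_n^4\Big(4a_n(x)^2+\frac2n\,b_n(x)^2\Big),\qquad a_n,b_n\ge0,\tag{5}$$
*with the following terms.*

| Criterion | $a_n^2$ | $b_n^2$ |
|---|---|---|
| `GlobalGradVarRed` | $Q(\bar\mu_n,N_{n,x})^2$ | $Q(N_{n,x},N_{n,x})^2$ |
| `GradVarRed` | $(\nabla\bar\mu_n\cdot\nabla P_n)^2$ | $(\nabla P_n\cdot\nabla P_n)^2$ |
| `PartialRedVar` | $\sum_j(\partial_j\bar\mu_n\,\partial_jP_n)^2$ | $\sum_j(\partial_jP_n)^4$ |

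*Proof.* Observing $\eta(x)$ changes the mean to $\mu_n+\widehat\sigma_n\xi N$, where $N=N_{n,x}$ and $\xi$ is standard normal. The new covariance does not depend on $\xi$. For each of the bilinear forms $q$ involved, the law of total variance gives
$$\Delta_x(q(\eta,\eta))=\operatorname{Var}\big(2\widehat\sigma_n\xi\, q(\mu_n,N)+\widehat\sigma_n^2\xi^2q(N,N)\big)=4\widehat\sigma_n^2q(\mu_n,N)^2+2\widehat\sigma_n^4q(N,N)^2 .$$
It remains to use $\|\mu_n\|_{\theta_n}^2=n\widehat\sigma_n^2$ and $\nabla N(x)=\nabla P_n(x)$. ∎

We write $a_n^*$ and $b_n^*$ for the suprema of $a_n$ and $b_n$ on $\mathcal X\setminus X_n$. Both sequences are bounded.

**Remark 3.1.** For the local criteria, the proofs use $b_n$ only through
$$c|\nabla P_n|^2\le b_n\le C|\nabla P_n|.\tag{6}$$
The implementation in [2] freezes the look-ahead mean. This leaves $a_n$ unchanged and gives $b_n^2=\sum_j(\partial_jP_n)^2\big(2v_j-(\partial_jP_n)^2\big)$, where $\widehat\sigma_n^2v_j=\operatorname{Var}\partial_j\eta(x)$. Since $(\partial_jP_n)^2\le v_j\le C$, (6) still holds, so this version is covered too.

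## 4 Consistency with estimated hyperparameters

### 4.1 The global criterion

Let $\omega_n=\sup\{Q(u,u):u\in H_n,\ \|u\|\le1\}$ be the largest gradient energy that the design can miss.

**Theorem 4.1.** *There are $\kappa=\kappa(\nu)>0$ and $C=C(\mathcal X,\nu,\Theta,\gamma)$ such that every run of `GlobalGradVarRed`, on any function $f:\mathcal X\to\mathbb R$, satisfies*
$$\omega_n\le Cn^{-\kappa},\qquad n\ge2n_0 .$$
*In particular, $|D_j(\mu_n)-D_j(f)|\le C\|f\|^2n^{-\kappa/2}$ for every $f\in H$ and every $j$.*

The proof is given in Appendix A. The exponent is small and we have not optimized it, but it does not depend on $d$. If $\pi$ is uniform, a bump placed in the largest hole gives $h_n^{2s-2}\le C\omega_n$, so the design also fills $\mathcal X$ at a polynomial rate.

### 4.2 Local criteria below the critical dimension

**Theorem 4.2.** *Let $d<2\nu-2$. There are $\kappa=\kappa(\nu,d)>0$ and $C=C(\mathcal X,\nu,\Theta,\gamma)$ such that every run of `GradVarRed` or `PartialRedVar`, on any function $f:\mathcal X\to\mathbb R$, satisfies $h_n\le Cn^{-\kappa}$ for $n\ge2n_0$.*

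The proof is also in Appendix A. By (4), the DGSM estimates then converge at a polynomial rate for $f\in H$.

The threshold can be guessed from (5). Where $f$ varies, (3) suggests that $a_n^2$ reaches at least the order $n^{-2(\nu-1)/d}$. Where the mean is flat, only the term $b_n^2/n$ remains. The two orders meet at $d=2\nu-2$.

### 4.3 Local criteria from the critical dimension onwards

Place the origin in the interior of $\mathcal X$, and let $\mathbf 1=(1,\dots,1)$. For an integer $m>2s$, define on $\mathcal X$
$$\psi(x)=|x|^2+(\mathbf 1\cdot x)^2-R^2,\qquad f_*(x)=\max(\psi(x),0)^m ,$$
where $R>0$ is so small that the ellipsoid $\mathcal E=\{\psi\le R^2\}$ lies in the interior of $\mathcal X$. Then $f_*\in H$.

**Theorem 4.3.** *Consider `PartialRedVar`.*

1. *If $s\notin\mathbb N$, every run on every $f\in H$ is dense, whatever the dimension.*
2. *If $s\in\mathbb N$ and $d\ge2\nu-2$, no run on $f_*$ is dense.*

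The two parts are proved in Appendices B and C. The second holds for all initial designs, tolerances and sequences of length-scales. Its difficulty is that $\mu_n$ is not flat where $f_*$ is. Interpolation errors leak into the flat region and attract points there, and this must be controlled without any regularity of the design.

Take $\pi$ uniform, and call a criterion *consistent* if $D_j(\mu_n)\to D_j(f)$ for all $j$, all $f\in H$ and all runs.

**Corollary 4.1.** *`PartialRedVar` is consistent if and only if $d<2\nu-2$ or $\nu+d/2\notin\mathbb N$.*

Sufficiency follows from Theorems 4.2 and 4.3 and from (4). Conversely, a run on $f_*$ never enters some ball in $\mathcal X$. If $\varphi$ is a bump supported there, the same sequence is a run on $f_*+M\varphi$. Its estimates are bounded and do not depend on $M$, whereas $D_j(f_*+M\varphi)\to\infty$ as $M\to\infty$.

For `GradVarRed` we prove a weaker conclusion, for a broad class of functions. The proof is in Appendix C.

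**Theorem 4.4.** *Let $s\in\mathbb N$, $\nu>2$ and $d\ge2\nu$. Suppose that $f\in H$ vanishes on a ball in $\mathcal X$ and has a nondegenerate local maximum in the interior of $\mathcal X$. Then every run of `GradVarRed` satisfies*
$$\limsup_{n\to\infty}\ h_n\log n>0 .$$

This rules out a DGSM error bound like that of Theorem 4.1. Indeed, for uniform $\pi$ there is a unit vector $\varphi_n\in H_n$ with $D_j(\varphi_n)\ge ch_n^{2s-2}$. The functions $f$ and $f\pm\varphi_n$ give the same first $n$ observations, and
$$D_j(f+\varphi_n)+D_j(f-\varphi_n)-2D_j(f)=2D_j(\varphi_n).$$
For infinitely many $n$, the error on one of these three functions is therefore at least $c(\log n)^{2-2s}$.

**A practical safeguard.** Bull's modification [3], which uses $\mathbf y_n^\top\mathbf K_n^{-1}\mathbf y_n$ as output variance without dividing by $n$, makes every run of either local criterion dense. The acquisition function becomes proportional to $4a_n^2+2b_n^2$. Lemma B.1 shows that this tends to zero at the selected points. Hence $b_n^*\to0$, and $h_n\to0$ by (3) and (6).

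## 5 Application to the Matérn 5/2 kernel

For $\nu=5/2$, the critical dimension is $3$, and $s$ is an integer exactly when $d$ is odd.

| Dimension | `GlobalGradVarRed` | `PartialRedVar` | `GradVarRed` |
|---|---|---|---|
| $1,2$ | polynomial rate | polynomial rate | polynomial rate |
| $3$ | polynomial rate | inconsistent | open |
| $4,6,8,\dots$ | polynomial rate | consistent | open |
| $5,7,9,\dots$ | polynomial rate | inconsistent | at best logarithmic |

The negative entries are asymptotic worst-case statements. They concern a response that equals the prior mean on part of the domain, as can happen for a quantity that vanishes below a threshold. They do not rank the criteria at the small budgets used in [2, 11].

The open entries have a common cause. The term $\nabla\mu_n\cdot\nabla P_n$ can be small because the two gradients are nearly orthogonal, and our arguments do not exclude this.

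## 6 Conclusion

Once the GP is refitted at each iteration, the choice between a local and a global criterion can decide whether the sensitivity analysis converges. The global criterion of [11] does so in every dimension, which gives theoretical support to the preference expressed there. For `PartialRedVar`, the answer is determined by a critical dimension and by the locality of the inverse covariance. It remains to complete the classification for `GradVarRed`, to find the sharp exponents, and to treat an estimated prior mean or noisy observations.

## A Proof of Theorems 4.1 and 4.2

Write $N_n=N_{n,x_{n+1}}$. It spans the $\theta_n$-orthogonal complement of $H_{n+1}$ in $H_n$.

### A.1 Counting informative steps

With fixed length-scales, the $N_n$ would be orthonormal. The next lemma replaces Bessel's inequality. Its first half is a log-determinant argument of the type used in [16].

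**Lemma A.1.** *Let $J$ map $H$ into a Hilbert space $G$, with singular values satisfying $\sum_i\varsigma_i^p\le C$ for some $p\in(0,2]$. Let $I$ be a set of steps. For $n\in I$, let $\ell_n(u)=\langle g_n,Ju\rangle_G$ with $\|g_n\|_G\le C$, and suppose that*
$$|\ell_n(N_n)|\ge\varepsilon,\qquad|\ell_n(u)|\le\rho\|u\|\quad(u\in H_n).$$
*Then $\operatorname{Card}I\le C_\zeta\,\rho^{2-p}\varepsilon^{-2-\zeta}$ for every $\zeta>0$.*

*Proof.* Fix $\theta\in\Theta$ and equip $H$ with $\langle\cdot,\cdot\rangle_\theta$. Let $\Pi_n$ be the projection onto $H_n$, and let $N_n^\theta$ be a unit vector of $H_n$ orthogonal to $H_{n+1}$. Put
$$\phi_n(\theta)=\ell_n(N_n^\theta)^2,\qquad S_n=J\Pi_nJ^*,\qquad v_n=JN_n^\theta .$$
Then $S_n-S_{n+1}=v_n\otimes v_n$, and $\langle g_n,(S_n+\rho^2)g_n\rangle\le C\rho^2$ for $n\in I$. The Cauchy–Schwarz inequality and the rank-one determinant formula give
$$\phi_n(\theta)\le C\rho^2\langle v_n,(S_n+\rho^2)^{-1}v_n\rangle\le C\rho^2\log\frac{\det(1+S_n/\rho^2)}{\det(1+S_{n+1}/\rho^2)} .$$
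The logarithms are nonnegative for all $n$ and telescope. Since $\log(1+t^2)\le C_pt^p$,
$$\sum_{n\in I}\phi_n(\theta)\le C\rho^2\sum_i\log(1+C\varsigma_i^2/\rho^2)\le C\rho^{2-p}.\tag{7}$$

We now let $\theta$ vary. Write $\langle u,v\rangle_\theta=\langle M_\theta u,v\rangle$. The multiplier $M_\theta$ is smooth in $\theta$ in operator norm, and uniformly coercive. Hence the inverse of its compression to any closed subspace has derivatives of all orders, bounded independently of the subspace. Since $\phi_n(\theta)$ is the difference of the squared dual norms of $\ell_n$ on $H_n$ and on $H_{n+1}$, we obtain $\|\phi_n\|_{C^k(\Theta)}\le C_k$ for every $k$.

Apply Taylor's formula and the equivalence of norms on polynomials in a cube of side $\delta$ that lies in $\Theta$ and contains $\theta_n$. This gives
$$\varepsilon^2\le\phi_n(\theta_n)\le C_k\Big(\delta^{-d}\int_\Theta\phi_n+\delta^k\Big).$$
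The choice $\delta=c_k\varepsilon^{2/k}$ yields $\int_\Theta\phi_n\ge c_k\varepsilon^{2+2d/k}$. Integrate (7) over $\Theta$ and take $k$ large. ∎

### A.2 Exploitation and exploration

Call step $n$ an *exploitation* step if the first term in (5) is at least as large as the second at $x_{n+1}$. Call it an *exploration* step otherwise. The selection rule gives
$$\begin{aligned}&a_n(x_{n+1})\ge c\,a_n^*\quad\text{and}\quad a_n^*\ge c\,b_n^*/\sqrt n&&\text{(exploitation)},\\ &b_n(x_{n+1})\ge c\,b_n^*&&\text{(exploration)}.\end{aligned}\tag{8}$$

**Lemma A.2.** *In the setting of Theorem 4.1 or 4.2, there is $\tau\in(0,1]$ with the following property. For every $\varepsilon>0$, at most $C\varepsilon^{\tau-2}$ exploitation steps have $a_n^*\ge\varepsilon$, and at most $C\varepsilon^{-3}$ exploration steps have $b_n^*\ge\varepsilon$. For the global criterion, $\tau$ depends only on $\nu$.*

*Proof.* By dyadic summation, for exploitation it suffices to count the steps with $\varepsilon\le a_n^*<2\varepsilon$.

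*Global criterion.* Define $J:H\to H$ by $Q(u,v)=\langle u,Jv\rangle$. It is positive. Its trace is at most $C$, because the functionals $u\mapsto\partial_ju(x)$ are uniformly bounded. So Lemma A.1 applies with $p=1$. For exploration steps, use $\ell_n=Q(N_n,\cdot)$, $\rho=C$ and $\zeta=1$.

For exploitation steps, take $\ell_n=Q(\bar\mu_n,\cdot)$, and let $v\in H_n$ represent $\ell_n$ on $H_n$ for $\langle\cdot,\cdot\rangle_{\theta_n}$. Then $\|v\|\le C$ and $v(x)=P_n(x)\ell_n(N_{n,x})$, so $|v|\le2\varepsilon$ on $\mathcal X$. By (1),
$$\|v\|_{\theta_n}^2=Q(\bar\mu_n,v)\le C\varepsilon^{\beta/(1+\beta)} .$$
Lemma A.1 with $\rho=C\varepsilon^{\beta/(2+2\beta)}$ and small $\zeta$ gives the claim.

*Local criteria.* Since $d<2\nu-2$, we can choose $s'$ with $1+d/2<s'<s-d/2$. Let $\chi$ be a smooth cut-off equal to one near $\mathcal X$. Regard $Ju=\chi u$ as an element of $G=H^{s'}$ on a large torus. Fourier series show that $\varsigma_i\le Ci^{-(s-s')/d}$, so Lemma A.1 applies with some $p<2$. The functionals $u\mapsto\partial_ju(x)$, $x\in\mathcal X$, have the required form because $s'>1+d/2$.

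At an exploration step with $b_n^*\ge\varepsilon$, (6) and (8) give $|\partial_jN_n(x_{n+1})|\ge c\varepsilon$ for some $j$. The lemma with $\rho=C$ and $\zeta=1$ counts these steps.

Now consider an exploitation step, and put $z=x_{n+1}$. For `GradVarRed`, let $\mathbf v=\nabla\bar\mu_n$. For `PartialRedVar`, let $\mathbf v=\partial_j\bar\mu_n\,\mathbf e_j$, where $j$ indexes the largest term of $a_n(z)^2$. In both cases $\mathbf v$ is bounded in $C^{0,\beta}$, and $|\mathbf v\cdot\nabla P_n|\le2\varepsilon$ on $\mathcal X\setminus X_n$. The functional $\ell_n(u)=\mathbf v(z)\cdot\nabla u(z)$ satisfies $|\ell_n(N_n)|\ge c\varepsilon$.

By (2), the selected points with $P_n(z)\ge\varepsilon^{1/d}$ are $c\varepsilon^{1/d}$-separated, so there are at most $C/\varepsilon$ of them. Assume therefore that $P_n(z)<\varepsilon^{1/d}$.

The $H$-valued map $F(x)=k_n(\cdot,x)$ is bounded in $C^{1,\beta}$, by duality with the embedding of $H$. On $\mathcal X$ it satisfies
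$$\big|\langle\partial_{\mathbf v(x)}F(x),F(x)\rangle_{\theta_n}\big|=\tfrac12|\mathbf v\cdot\nabla P_n^2|(x)\le2\varepsilon .$$
Expand this at $x=z+\delta y$, where $y\in\mathcal X-z$ and $0<\delta\le1$. Since $\|F(z)\|_{\theta_n}<\varepsilon^{1/d}$,
$$\big|\langle\partial_{\mathbf v(z)}F(z),\partial_yF(z)\rangle_{\theta_n}\big|\le C\big(\varepsilon^{1/d}/\delta+\delta^\beta\big).$$
The inner product is linear in $y$, and $\mathcal X-\mathcal X$ contains a ball around the origin. Hence the bound also holds for $y=\mathbf v(z)$. Optimizing in $\delta$ gives
$$\|\partial_{\mathbf v(z)}F(z)\|^2\le C\varepsilon^{\beta/(d+d\beta)} .$$
This vector represents $\ell_n$ on $H_n$. Lemma A.1 thus applies with $\rho$ equal to a constant times a positive power of $\varepsilon$, and a small $\zeta$ concludes the proof. ∎

### A.3 End of the proofs

Let $n\ge2n_0$ and $\varepsilon=\min_{n_0\le i<n}b_i^*$. If $\varepsilon>0$, then (8) and Lemma A.2 give
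$$n/2\le C(\sqrt n/\varepsilon)^{2-\tau}+C\varepsilon^{-3}.$$
Hence $b_i^*\le Cn^{-\tau/4}$ for some $i<n$.

For the local criteria, (3) and (6) give $b_i^*\ge ch_i^{2\nu-2}\ge ch_n^{2\nu-2}$. This proves Theorem 4.2.

For the global criterion, let $u$ be a unit eigenvector of $Q$ on $(H_i,\langle\cdot,\cdot\rangle_{\theta_i})$ for its largest eigenvalue $\omega$. Then $\omega\ge c\,\omega_n$. Since $P_i\le1$,
$$b_i(x)\ge\omega\langle N_{i,x},u\rangle_{\theta_i}^2\ge\omega\,u(x)^2 .$$
By (1), $\omega=Q(u,u)\le C\|u\|_{L^\infty(\mathcal X)}^{2\beta/(1+\beta)}$. Therefore $b_i^*\ge c\,\omega_n^{2+1/\beta}$, which proves the bound on $\omega_n$.

If $f\in H$, then $f-\mu_n\in H_n$, and both $\mu_n$ and $f-\mu_n$ have norm at most $C\|f\|$. The bound on the DGSM follows from the Cauchy–Schwarz inequality. ∎

## B Proof of Theorem 4.3, part 1

Let $Z$ be the closure of $\{x_1,x_2,\dots\}$, and let $H_\infty=\bigcap_nH_n$. For a given $\theta$, let $k_\infty$ be the reproducing kernel of $H_\infty$, and put $P_\infty^2(x)=k_\infty(x,x)$. Let $\Pi$ be the projection onto $H_\infty^\perp$, and put $\mu_\infty=\Pi f$.

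**Lemma B.1.** *For any sequences of distinct points and of length-scales, $\nabla P_n(x_{n+1})\to0$. If $f\in H$ and $\theta_n\to\theta$ along a subsequence, then along it $\mu_n\to\mu_\infty$ and $k_n(\cdot,x)\to k_\infty(\cdot,x)$ in $C^1_{\rm loc}$, for each $x$.*

*Proof.* Suppose that $\theta_n\to\theta$ and that $u_n\in H_n$ is bounded. Every weak limit point $u$ belongs to $H_\infty$. Along the corresponding subsequence, $\langle u_n,v\rangle_{\theta_n}\to\langle u,v\rangle_\theta$ for all $v\in H_\infty$.

For $u_n=N_n$, $f-\mu_n$ and $k_n(\cdot,x)$, these inner products equal $0$, $\langle f,v\rangle_{\theta_n}$ and $v(x)$ respectively. This identifies the weak limits as $0$, $f-\mu_\infty$ and $k_\infty(\cdot,x)$. Weak convergence in $H$ implies convergence in $C^1_{\rm loc}$. The first assertion follows because $\Theta$ is compact and $\nabla P_n(x_{n+1})=\nabla N_n(x_{n+1})$. ∎

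The next lemma is a form of the antilocality theorem of Segal and Goodman [14] and Murata [13]. We include a proof, by the heat kernel argument of [5].

**Lemma B.2.** *Let $s\notin\mathbb N$, and let $w$ be a compactly supported distribution. If $k_\theta*w$ vanishes on a nonempty open set $U$ disjoint from the support of $w$, then $w=0$.*

*Proof.* After rescaling the coordinates, $k_\theta=c\int_0^\infty t^{s-1}e^{-t}\Phi_t\,dt$, where $\Phi_t$ is the heat kernel. Put $g(t,x)=e^{-t}(\Phi_t*w)(x)$, so that $(1-\Delta)g=-\partial_tg$. Locally on $U$, the function $g$ and its derivatives are $O(e^{-t/2-c/t})$. Applying $(1-\Delta)^j$ and integrating by parts gives
$$(s-1)\cdots(s-j)\int_0^\infty t^{s-1-j}g(t,x)\,dt=0,\qquad j\ge0,\ x\in U .$$
The prefactor never vanishes. So all moments of the exponentially decaying function $t\mapsto t^{-s-1}g(1/t,x)$ are zero, and this function is zero. The analytic function $\Phi_t*w$ therefore vanishes on $U$, hence everywhere, and $w=0$. ∎

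*Proof of part 1.* Suppose that $Z\ne\mathcal X$, and pass to a subsequence with $\theta_n\to\theta$. Lemma B.1, (5), (6) and the selection rule give $a_n^*\to0$. Passing to the limit,
$$\partial_1\mu_\infty\;\partial_1P_\infty^2=0\quad\text{on }\mathcal X\setminus Z .\tag{9}$$

Both factors are real analytic on $\mathbb R^d\setminus Z$. To see this near $x_0\notin Z$, take $\chi\in C_c^\infty$ equal to one on $Z$ and to zero near $x_0$. With $k_x=k_\theta(\cdot-x)$, we have $\Pi k_x=\Pi(\chi k_x)$. The map $x\mapsto\chi k_x\in H$ is analytic near $x_0$, because $k_\theta$ is analytic off the origin. It remains to note that
$$\mu_\infty(x)=\langle f,\Pi k_x\rangle_\theta,\qquad P_\infty^2(x)=1-\|\Pi k_x\|_\theta^2 .$$
The same formula shows that $P_\infty\to1$ at infinity. Moreover, $P_\infty<1$ everywhere because $k_\theta>0$, and $P_\infty$ vanishes exactly on $Z$.

Let $U$ be a component of $\mathbb R^d\setminus Z$ that meets the interior of $\mathcal X$. By (9), one of the two factors vanishes identically on $U$. It cannot be $\partial_1P_\infty^2$. Indeed, a half-line from a point of $U$ in direction $\mathbf e_1$ either reaches $Z$, where $P_\infty=0$, or stays in $U$, where $P_\infty\to1$.

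Hence $\partial_1\mu_\infty=0$ on $U$. Since $\mu_\infty$ is orthogonal to $C_c^\infty(\mathbb R^d\setminus Z)$, the distribution $w=\partial_1L_\theta\mu_\infty$ is supported in $Z$. Lemma B.2 gives $\partial_1\mu_\infty=k_\theta*w=0$ on $\mathbb R^d$. As $\mu_\infty\in L^2$, it is zero. This is impossible, since it interpolates $f$ on the initial design. ∎

## C Proof of Theorem 4.3, part 2, and of Theorem 4.4

In this appendix $s\in\mathbb N$, $f\in H$ and $e_n=\mu_n-f$. Constants may also depend on $f$ and on the initial design. In particular, $c\le\|\mu_n\|\le C$. The inner product has the form
$$\langle u,v\rangle_\theta=\sum_{|\alpha|\le s}c_\alpha(\theta)\int\partial^\alpha u\,\partial^\alpha v,\qquad c\le c_\alpha(\theta)\le C .$$

### C.1 An interior estimate valid for every design

**Lemma C.1.** *Let $r\le1$. If $|e_n|\le E$ and $r^{2s}|L_{\theta_n}f|\le E'$ on $B(x,2r)$, then*
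$$\|e_n(x+r\,\cdot)\|_{C^{1,\beta}(B(0,1))}\le C\big(E+\sqrt{EE'}\big).$$

*Proof.* This is a Caccioppoli estimate. Put $e=e_n(x+r\,\cdot)$. Let $0\le\chi\le1$ be smooth, supported in $B(0,2)$ and equal to one on $B(0,1)$. The product of $e_n$ with a cut-off belongs to $H_n$, so it is orthogonal to $\mu_n=e_n+f$. After rescaling, this gives
$$\sum_{|\alpha|\le s}c_\alpha r^{2s-2|\alpha|}\int\partial^\alpha e\;\partial^\alpha(\chi^{2s}e)\le CEE' .$$
Set $I_j=\int_{B(0,2)}\chi^{2j}|\nabla^je|^2$. Leibniz's rule yields
$$I_s\le CEE'+C\sum_{j<l\le s}\sqrt{I_jI_l}.$$
For $0<j<s$, one integration by parts gives $I_j\le C\sqrt{I_{j-1}}\,(\sqrt{I_j}+\sqrt{I_{j+1}})$. By induction, $I_j\le\delta I_s+C_\delta I_0$ for all $j<s$ and $\delta>0$. Hence $\sum_{j\le s}I_j\le C(E^2+EE')$, and the Sobolev embedding concludes the proof. ∎

### C.2 Proof of Theorem 4.3, part 2

Let $f=f_*$, and suppose that the run is dense. By (4), $e_n\to0$ in $C^1(\mathcal X)$ and $\sup_{\mathcal X\setminus X_n}|\nabla P_n|\to0$. All statements below are for large $n$.

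**Step 1: a lower bound on the criterion.** Choose a ball in $\mathcal X$ on which every $|\partial_jf|$ is bounded below. The concentric ball of half the radius contains a design point. By a volume count, it also contains a point at distance at least $cn^{-1/d}$ from $X_n$. By continuity, it contains a point at exactly that distance. Then (3) and $d\ge2\nu-2$ give
$$a_n^*\ge cn^{-(\nu-1)/d}\ge cn^{-1/2}.\tag{10}$$

**Step 2: reduction to a bound on the leak.** Let $\epsilon\in(0,1)$ be a constant, to be fixed in Step 3. For $T>0$, define the barrier
$$W_T=\begin{cases}T^m+\epsilon\psi^m&\text{where }\psi\ge0,\\ T^{m+\nu}(T-\psi)^{-\nu}&\text{where }\psi<0.\end{cases}$$
It is continuous, positive and increasing in $T$. Let
$$T_n=\inf\{T>0:|e_n|\le W_T\text{ on }\mathcal E\},$$
so that $T_n\to0$. We claim that
$$T_n^{m+\nu}\le a_n^*\quad\text{for all large }n.\tag{11}$$

Assume (11). Then $|\mu_n|\le Ca_n^*$ on $\{\psi\le-R^2/2\}$. Lemma C.1 gives $|\nabla\mu_n|\le Ca_n^*$ on a fixed ball around the origin. On this ball, (6) and (10) give, uniformly,
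$$4a_n^2+\frac2nb_n^2\le C\Big((a_n^*)^2+\frac1n\Big)|\nabla P_n|^2=o\big((a_n^*)^2\big).$$
The ball thus receives finitely many points, which contradicts density.

It remains to prove (11). Suppose that $a_n^*<T_n^{m+\nu}$ along a subsequence. Then $T_n>0$, so there is a contact point $y_n\in\mathcal E$ with
$$|e_n(y_n)|=W_{T_n}(y_n)=:w_n>0 .$$
We shall rescale around $y_n$ and show that the limit is trivial, following the blow-up method of [6].

**Step 3: the design is fine just outside the flat region.** Put $K=2\epsilon^{-1/m}$ and $c_0=d^{-1/2}\min_{\{\psi\ge0\}}|\nabla\psi|$. If $KT_n/2\le\psi(x)\le R^2/2$, apply Lemma C.1 with
$$r=c\psi(x),\qquad E=C\epsilon\psi(x)^m,\qquad E'=C\psi(x)^m .$$
It gives $|\nabla e_n(x)|\le C\sqrt\epsilon\,\psi(x)^{m-1}$, with $C$ independent of $\epsilon$. Fix $\epsilon$ so that $C\sqrt\epsilon\le c_0/2$. Using uniform convergence where $\psi\ge R^2/2$, we obtain
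$$|\nabla e_n|\le\tfrac12c_0\psi^{m-1}\quad\text{on }\{KT_n/2\le\psi\le R^2\}.\tag{12}$$

Now let $KT_n\le\psi(x)\le R^2/2$. Choose $j$ with $|\partial_j\psi(x)|\ge c_0$. Follow the ray from $x$ parallel to $\mathbf e_j$ along which $\psi$ increases, until $\psi=R^2$. By convexity, $|\partial_j\psi|\ge c_0$ on this ray. By (12), $|\partial_j\mu_n|\ge c\psi^{m-1}$ there, and hence
$$|\partial_jP_n|\le Ca_n^*\psi^{1-m}\quad\text{on the ray, off }X_n.$$

All entries of the Hessian of $\psi$ are at least $2$, so every $\partial_i\psi$ is affine along the ray, with slope at least $2$ in modulus. The part of the ray where $\psi\ge R^2/2$ has length at least $c$. It therefore contains a point $x'$ with $\min_i|\partial_i\psi(x')|\ge c$.

On a ball of fixed radius around $x'$, every $|\partial_i\mu_n|$ is bounded below, so $|\nabla P_n|\le Ca_n^*$. This ball contains a design point, whence $P_n(x')\le Ca_n^*$. Integrating back along the ray, and using $a_n^*<T_n^{m+\nu}$, we find
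$$P_n(x)\le Ca_n^*\psi(x)^{2-m}\le C\psi(x)^{\nu+2}\qquad\text{if }KT_n\le\psi(x)\le R^2/2.\tag{13}$$

**Step 4: location of the contact point.** None of the following can hold along a subsequence.

- $\psi(y_n)\ge c$. Then $w_n\ge\epsilon c^m$, whereas $e_n\to0$ uniformly.
- $\psi(y_n)\le-c$. Then $f=0$ and $|e_n|\le Cw_n$ on a ball of fixed radius around $y_n$. Lemma C.1 gives $|\nabla e_n|\le Cw_n$ on a smaller ball. Since $e_n$ vanishes on $X_n$, we get $w_n\le Cw_nh_n$, which is absurd.
- $\psi(y_n)\to0$ and $\psi(y_n)\ge KT_n$. By (13) and (2), a design point lies within $C\psi(y_n)^{1+2/\nu}$ of $y_n$. Then (12) gives $w_n\le C\psi(y_n)^{m+2/\nu}<\epsilon\psi(y_n)^m$, contrary to the definition of $w_n$.

So $\psi(y_n)\to0$ and $\psi(y_n)<KT_n$. Put $r_n=T_n+|\psi(y_n)|$. Then $r_n\to0$ and $w_n\asymp T_n^{m+\nu}r_n^{-\nu}$.

**Step 5: limit of the mean.** Passing to a subsequence, we may assume that
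$$\theta_n\to\theta,\qquad T_n/r_n\to T_*\in[0,1],\qquad\psi(y_n+r_nz)/r_n\to\lambda(z)$$
locally uniformly, where $\lambda$ is affine and not constant. Let $\Omega=\mathbb R^d$ if $T_*>0$, and $\Omega=\{\lambda<0\}$ if $T_*=0$. In the second case $\lambda(0)=-1$, so $0\in\Omega$ in both cases.

The barrier shows that $e_n(y_n+r_nz)/w_n$ is locally bounded on $\Omega$. So is $r_n^{2s}(L_{\theta_n}f)(y_n+r_nz)/w_n$, because $|L_{\theta_n}f|\le C\psi_+^{m-2s}$. By Lemma C.1, a further subsequence satisfies
$$\frac{e_n(y_n+r_nz)}{w_n}\to e(z),\qquad\frac{\mu_n(y_n+r_nz)}{w_n}\to u(z)=e(z)+c_*\lambda(z)_+^m$$
in $C^1_{\rm loc}(\Omega)$. Here $c_*>0$ if $T_*>0$, and we take $c_*=0$ otherwise. Moreover,
$$|e(0)|=1,\qquad|e|\le C|\lambda|^{-\nu}\ \text{ on }\{\lambda<0\}.\tag{14}$$

**Step 6: limit of the covariance.** For a unit vector $v\in H_n$, put $\tilde v(z)=r_n^{-\nu}v(y_n+r_nz)$. Since $2s-d=2\nu$, we have $\int|\nabla^s\tilde v|^2\le C$. By (13), $|\tilde v|\le Cr_n^2$ on each fixed closed ball in $\{\lambda>K\}$. Poincaré's inequality then bounds $\tilde v$ in $H^s_{\rm loc}$, and hence in $C^{1,\beta}_{\rm loc}$, uniformly in $v$ and $n$.

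By duality, the maps $z\mapsto r_n^{-\nu}k_n(\cdot,y_n+r_nz)\in H$ are bounded in $C^{1,\beta}_{\rm loc}$. Along a subsequence,
$$r_n^{-2\nu}k_n(y_n+r_nz,\,y_n+r_nz')\to\mathcal K(z,z')\quad\text{in }C^1_{\rm loc}(\mathbb R^{2d}).$$
Put $V(z)=\mathcal K(z,z)$ and $Z_*=\{V=0\}$. Then $Z_*\supset\{\lambda>K\}$. By (2), each point of $Z_*$ is a limit of rescaled design points, so
$$e=0\quad\text{on }Z_*\cap\Omega.\tag{15}$$
Conversely, a compact set on which $V>0$ eventually contains no rescaled design point.

Off the design, $L_{\theta_n}\mu_n=0$ and $L_{\theta_n}k_n(\cdot,x')=\delta_{x'}$. Let $L^0$ be the principal part of $L_\theta$. Passing to the limit in distributions gives $L^0u=0$ on $\Omega\setminus Z_*$, and
$$L^0_z\mathcal K=L^0_{z'}\mathcal K=\delta(z-z')\quad\text{on }(\mathbb R^d\setminus Z_*)^2 .$$
If $\Gamma$ is an even fundamental solution of $L^0$, then $\mathcal K(z,z')-\Gamma(z-z')$ is annihilated on this set by the elliptic operator $L^0_z+L^0_{z'}$. Solutions of homogeneous elliptic equations with constant coefficients are real analytic [8]. Therefore $u$ is analytic on $\Omega\setminus Z_*$, and $V$ is analytic on $\mathbb R^d\setminus Z_*$.

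Finally, $|\partial_j\mu_n\,\partial_jP_n|\le Ca_n^*$. After rescaling, this bound becomes $Ca_n^*r_n^{2-\nu}/w_n\le Cr_n^2$. Hence
$$\partial_ju\;\partial_jV=0\quad\text{on }\Omega\setminus Z_*,\qquad j=1,\dots,d.\tag{16}$$

**Step 7: the limit is trivial.** By (14) and (15), $0\notin Z_*$. Let $U$ be the component of $\Omega\setminus Z_*$ containing $0$. Choose $j$ with $\partial_j\lambda\ne0$, so that the line $\mathbb R\mathbf e_j$ meets $Z_*$.

By analyticity, one factor in (16) vanishes identically on $U$. If it were $\partial_jV$, it would vanish on the whole component of $\mathbb R^d\setminus Z_*$ containing $U$. Then $V=V(0)>0$ along the line up to its first point in $Z_*$, which is impossible. So $\partial_ju=0$ on $U$.

Consider the maximal interval of $U\cap\mathbb R\mathbf e_j$ containing $0$. On it, $e=u(0)-c_*\lambda_+^m$ is monotone. At the end towards which $\lambda$ decreases, $e$ tends to zero. This follows from (15) if that end is finite, and from (14) otherwise.

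If $c_*=0$, then $e$ is constant on the interval, hence zero. If $c_*>0$, then $\Omega=\mathbb R^d$ and the other end lies in $Z_*$, so $e$ tends to zero there too. In both cases $e(0)=0$, contradicting (14). This proves (11), and with it the theorem. ∎

### C.3 Proof of Theorem 4.4

There is nothing to prove unless the run is dense, so assume that it is. Since $\nu>2$, bounded subsets of $H$ are precompact in $C^2(\mathcal X)$. Thus $\mu_n\to f$ in $C^2(\mathcal X)$. Write $a=a_n^*$, which tends to zero by (4).

**A lower bound on the criterion.** Let $B_0$ be a small ball centered at the local maximum. For large $n$, the flow $\dot x=\nabla\mu_n(x)$ preserves $B_0$ and contracts distances in it by $e^{-ct}$. Along a trajectory, $P_n$ changes at rate at most $Ca$. Comparing the trajectory of $x\in B_0$ with that of a design point in $B_0$ gives
$$P_n(x)\le C(at+e^{-ct}),\qquad t\ge0 .$$
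In particular $a>0$. By (2), every point of $B_0$ lies within $\rho=C(a\log(1/a))^{1/\nu}$ of $X_n$.

Fix a ball $B_1\subset B_0$ on which $|\nabla f|\ge c$. Put $\delta=Ma^{1/(\nu-1)}$, where $M$ is a large constant, so that $\delta=o(\rho)$. Run the flow for time $\delta$ from a design point $z\in B_1$. At the endpoint, $\mu_n$ has increased by at least $c\delta$, and
$$P_n\le Ca\delta=CM^{1-\nu}\delta^\nu .$$
By (2), a design point $z'$ lies within $CM^{1/\nu-1}\delta$ of the endpoint. For $M$ large enough, $\mu_n(z')>\mu_n(z)$ and $|z'-z|\le C\delta$.

Iterating, every ball of radius $2\rho$ in $B_1$ contains at least $c\rho/\delta$ distinct design points. Hence
$$n\ge c\rho^{-d}\,\frac\rho\delta\ge a^{-d/\nu}$$
for large $n$, because $\rho/\delta\ge ca^{-1/(\nu^2-\nu)}$ absorbs the logarithm. As $d\ge2\nu$, we obtain $a_n^*\ge n^{-1/2}$.

**Decay in the flat region.** Let $B$ be the ball on which $f$ vanishes. Apply Lemma C.1 with $E'=0$ and $r$ a large multiple of $h_n$. Since $\mu_n$ vanishes at a design point within $h_n$ of $x$,
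$$|\mu_n(x)|\le\tfrac12\sup_{B(x,2r)}|\mu_n|\qquad\text{whenever }B(x,2r)\subset B .$$
We iterate this inequality, as is done for Lagrange functions in [7], and then apply Lemma C.1 at a fixed radius. This gives $|\nabla\mu_n|\le C\exp(-c/h_n)$ on the concentric ball of one quarter of the radius.

By density, $x_{n+1}$ lies in that ball for infinitely many $n$. For those $n$, the selection rule gives
$$\frac{4\gamma}n\le4\gamma(a_n^*)^2\le C\exp(-2c/h_n)+o(1/n).$$
Hence $h_n\ge c/\log n$ for infinitely many $n$. ∎
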